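# Lower Bounds for Verifying Cycle-Consistency Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Guibas, Huang and Liang defined cycle-consistency bases by an induction rule and conjectured that verifying such a basis is NP-hard. We prove that the problem is PSPACE-complete, even for sets of triangles, when an induction may use a member of the set repeatedly. It is coNP-hard if repetition is forbidden. We then consider the rule that glues any two previously derived cycles along a path, and prove that verification under this rule is EXPTIME-complete. Moreover, no polynomial-time test can accept all triangle sets that pass this rule and reject all those that fail to enforce consistency for permutations of some finite set. This last bound is unconditional. The triangle sets in these results are not of minimum size. For minimum-size sets we prove coNP-hardness under the original rule with repetition, already for breadth-first trees of depth two.

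## 1 Introduction

When maps among many domains are optimized together, one asks that their composition around every cycle be the identity. Only a few cycles can be included in a loss function. One would therefore like to certify that consistency on the chosen cycles forces consistency on the rest.

Guibas, Huang and Liang [7] proposed a certificate. Start from a chosen cycle and add further chosen cycles modulo two, keeping a simple cycle at every stage. If all cycles arise in this way, the chosen set is a *cycle-consistency basis*. They conjectured that verifying this property is NP-hard [7, Remark 4]. For this reason, their algorithm always retains the fundamental cycles of a spanning tree. An efficient verifier would remove that restriction from cycle selection.

In this paper, we determine the complexity of verification under two rules.

* **The rule of [7].** Verification is PSPACE-complete, even for triangles (Theorem 4.1). This proves the conjecture when members of the set may be used repeatedly. Without repetition, we prove coNP-hardness. With repetition, coNP-hardness already holds for the fundamental cycles of a breadth-first tree of depth two (Theorem 4.2).
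* **Reuse of derived cycles.** If any two derived cycles may be glued along a path, every spanning tree gives a valid set. Verification then becomes EXPTIME-complete. The lower bound applies to every test that accepts at least the sets certified by this rule and never certifies a set that fails on finite domains (Theorem 5.1).

The second result needs no complexity assumption, and it cannot be avoided by passing to a more permissive sound rule. Both completeness results use redundant sets of triangles. We do not know whether they hold for sets of minimum size.

## 2 Related Works

**Robust cycle bases.** Ordinary cycle bases are verified by linear algebra [11]. Kainen [10] studied bases from which every cycle can be assembled through simple intermediate cycles. Klemm and Stadler [12] showed that spanning-tree bases can lack this property, and Ostermeier et al. [15] allowed repetition. The rule with reuse is that of the connected sum bases of Hammack and Kainen [8], who applied it to commutative diagrams. It also generates the linear classes of cycles in Zaslavsky's biased graphs [17]. We know of no earlier hardness result for either verification problem.

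**Undecidability.** A cycle set forces consistency for arbitrary bijections exactly when attaching discs along it gives a simply connected complex. This is undecidable by the Adian–Rabin theorem [16], and recent work on balanced presentations [18] extends undecidability to sets of minimum size. Without a size restriction, the question for finite domains is undecidable by Bridson and Wilton [4]. These results do not determine the cost of the decidable rules above. Nor do they exclude a fast sound test that accepts everything those rules soundly certify.

**Techniques.** Our first reduction uses reconfiguration of satisfying assignments and the clocked-machine argument of Gopalan et al. [6]. Its gadgets are in the style of constraint logic [9]. The additional task is to control every cycle of the graph, including those that encode no assignment. Our second reduction computes in a finite simple group [1, 13] and its wreath products (cf. [2]), and ends with a collapse of Adian–Rabin type. Related measures of space for derivations in groups appear in [3, 14].

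## 3 Two Rules of Induction

This section fixes the definitions. All proofs are given in the supplemental material that follows the references.

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected simple graph. A *cycle* is a simple cycle, identified with its edge set, and $\oplus$ denotes symmetric difference. A cycle set $\mathcal C$ is given as an explicit list.

**Definition 1** *A map graph assigns a domain $\mathcal D_i$ to each vertex and a bijection $f_{ij}:\mathcal D_i\to\mathcal D_j$ to each oriented edge, with $f_{ji}=f_{ij}^{-1}$. It is consistent on a cycle if the composition around that cycle is the identity. We call $\mathcal C$ complete if every map graph consistent on $\mathcal C$ is consistent on all cycles.*

The first rule is that of [7, Definitions 4 and 5].

**Definition 2** *A step replaces a cycle $c$ by $c\oplus b$, where $b\in\mathcal C$ and $c\oplus b$ is a cycle. We say $\mathcal C$ induces $c$ if a sequence of steps leads from a member of $\mathcal C$ to $c$. It is a cycle-consistency basis if it induces every cycle.*

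Members of $\mathcal C$ may be used repeatedly unless we say otherwise. Steps are reversible, so they preserve both being induced and not being induced.

**Definition 3** *If two cycles intersect exactly in a path with at least one edge, their symmetric difference is their connected sum. Let $\langle\mathcal C\rangle$ be the closure of $\mathcal C$ under connected sums. We say $\mathcal C$ generates if $\langle\mathcal C\rangle$ contains every cycle.*

**Fact 1** *If $\mathcal C$ generates, then it is complete.*

**Remark 1** A step that is not a connected sum need not preserve consistency. On $K_4$, let $f_{13}$ and $f_{24}$ translate $\mathbb R$ by $1$, and put the identity on the other four edges. The cycles $1234$ and $1243$ are consistent, but their sum $1324$ is not.

This issue does not arise for triangles. A step with a triangle is either an *insertion* of a new vertex into an edge or the reverse *deletion*. Both are connected sums.

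**Fact 2 (Coning)** *Suppose $z$ is not on $c$, and $\mathcal C$ contains the triangle formed by $z$ and each edge of $c$. Then $\mathcal C$ induces $c$, using each of these triangles once.*

The next statement is a form of the ear argument of [8]. In particular, the fundamental cycles of any spanning tree generate.

**Proposition 1** *Let $\mathcal T$ be a spanning tree, and let $e_1,\dots,e_r$ be the remaining edges. Suppose that for each $j$, some cycle of $\langle\mathcal C\rangle$ contains $e_j$ and lies in $\mathcal T+e_1+\dots+e_j$. Then $\mathcal C$ generates.*

## 4 Verifying Cycle-Consistency Bases

**Theorem 4.1** *Deciding whether $\mathcal C$ is a cycle-consistency basis is PSPACE-complete, even if $\mathcal C$ consists of triangles. There are triangle bases for which some cycle requires $2^{\Omega(|\mathcal V|)}$ steps. If each induction may use each member at most once, verification for triangle sets is coNP-hard.*

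Section 4.1 gives the reduction, and Section 4.2 treats sets of minimum size.

### 4.1 A Construction with Triangles

Call two satisfying assignments of a formula *connected* if single-variable flips lead from one to the other through satisfying assignments. We use the following variant of [6].

**Proposition 2** *Given a CNF formula $\varphi$ and a variable $x^*$, it is PSPACE-hard to decide whether every satisfying assignment is connected to one with $x^*=1$.*

We assume that clauses are nonempty and contain no variable twice. The graph has two kinds of vertices, *keys* and *resources*.

**Tokens.** A token is a subgraph consisting of some resources and two private keys $s,t$, its *terminals*. There are two types.

* In a *choice token*, the resources form a clique, and each is adjacent to $s$ and $t$.
* A *fan token* consists of a path from $s$ to $t$, its *rim*, and a resource adjacent to all vertices of that path, its *hub*.

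For each literal, create a fan token. Its rim has one resource for each occurrence of the literal, and one additional resource. For each clause, create a choice token with one resource for each of its literals. These tokens are vertex-disjoint, and we call them *gadgets*.

**Ties.** Tie together the hubs of each pair of opposite literals. Also tie each clause resource to the rim resource for the same occurrence. Each resource lies in at most one tie. For each tie $\{b,b'\}$, add a resource $q$ and two choice tokens, with resource sets $\{b,q\}$ and $\{q,b'\}$. We call these tokens *wires*.

**Connectors.** Order all $p\ge2$ tokens cyclically, with terminals $s_i,t_i$. Add keys $a_i,z_i,a_i'$ for each $i$. Join all keys to one another, and join every $z_i$ to every resource. The $i$-th *connector* is the path
$$t_i,\ a_i,\ z_i,\ a_i',\ s_{i+1}.$$
The edge $s_it_i$ is not regarded as part of token $i$.

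**The cycle set.** Let $\mathcal C$ contain all triangles of the graph except
$$\{t_i,a_i,z_i\},\qquad\{a_i,z_i,a_i'\},\qquad\{z_i,a_i',s_{i+1}\},\tag{1}$$
and
$$\{s_i,x,t_i\},\qquad x\text{ a resource}.\tag{2}$$
Finally, put back one triangle of type (2). This *exit triangle* consists of the hub and terminals of the literal $x^*$.

Call a cycle *regular* if it consists of all connectors and, for each $i$, a path from $s_i$ to $t_i$ inside token $i$. This path is the token's *strand*. A literal is *on* if its strand contains its hub.

The following proposition disposes of all unintended cycles.

**Proposition 3** *A cycle that admits no deletion is induced or regular.*

Regular cycles simulate assignments, and only the exit triangle leads out of them.

**Proposition 4** *$\mathcal C$ is a cycle-consistency basis if and only if every satisfying assignment of $\varphi$ is connected to one with $x^*=1$.*

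### 4.2 Bases from Spanning Trees

**Theorem 4.2** *It is coNP-hard to decide whether the fundamental cycles of a given breadth-first tree of depth two form a cycle-consistency basis. This holds for fundamental cycles of length at most four, whether or not steps are required to be connected sums.*

Given a graph $H$, fix a vertex $g$ of $H$. Add four pairwise nonadjacent vertices $a,b,a',b'$, each adjacent to all of $H$. Add $z$, adjacent to all vertices so far. Finally, add $v$ adjacent to $g,a,b$, and $v'$ adjacent to $g,a',b'$. The tree consists of the edges at $z$ together with $gv$ and $gv'$. We show that its fundamental cycles form a basis exactly when $H$ has no Hamiltonian path.

**Remark 2** Thus the spanning-tree assertion of [7, Proposition 2] requires a stronger rule than Definition 2. Proposition 1 shows that reuse suffices. In particular, the cycle sets selected in [7] are complete.

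## 5 Verifying with Reuse of Derived Cycles

**Theorem 5.1** *Given a graph and a set $\mathcal C$ of triangles, it is EXPTIME-hard to distinguish the following cases.*

* *(Yes) $\mathcal C$ generates.*
* *(No) Some map graph of permutations of a finite set is consistent on $\mathcal C$ but not on all cycles.*

*In particular, deciding whether $\mathcal C$ generates is EXPTIME-complete. For some $\epsilon>0$, no deterministic algorithm distinguishes the two cases in time $2^{O(|\mathcal V|^\epsilon)}$.*

The finite set in the No case is allowed to be arbitrarily large. Permutation matrices give the same conclusion for orthogonal maps of unrestricted finite dimension.

### 5.1 From Short Equations to Cycles

Reuse permits very long derivations, provided that each intermediate statement is short.

**Definition 4** *Let $P$ be a finite group presentation whose relators have length at most $K$. A $K$-proof is a finite sequence of words of length at most $K$. Each word is a relator or is freely equal to a product of conjugates of earlier words and their inverses. That product, written without cancellation, must also have length at most $K$. A word is $K$-provable if it occurs in a $K$-proof.*

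**Proposition 5** *Given $P$ and $K$ in unary, one can construct a graph and a triangle set in polynomial time such that:*

1. *if every generator of $P$ is $K$-provable, the Yes case holds;*
2. *if $P$ has a nontrivial finite quotient, the No case holds.*

### 5.2 From Computations to Short Equations

We use one generator to represent an entire computation table. Each entry is described by equations whose length is proportional to the length of its binary address.

**Proposition 6** *Fix a language in EXPTIME. From an input, one can construct in polynomial time a presentation $P$, a generator $w$, and a bound $K$ in unary such that:*

1. *if the input is in the language, $w$ is $K$-provable;*
2. *otherwise, $w$ has order two in some finite quotient of $P$.*

It remains to make all generators depend on $w$ without losing the finite quotient.

**Proposition 7** *From $P$ and a generator $w$, one can construct in polynomial time a presentation $P^+$ of a perfect group such that:*

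1. *if $w$ is $K$-provable, every generator of $P^+$ is $(K+O(1))$-provable;*
2. *if $w$ has order two in a finite quotient of $P$, then $P^+$ has a nontrivial finite quotient.*

**Remark 3** Every cycle set produced by this reduction enforces consistency for translations of $\mathbb R$. A rank test therefore accepts the No instances as well as the Yes instances.

# Supplemental Material

## A Proofs for Section 3

**Proof of Fact 1.** The two summands of a connected sum form three paths with common endpoints. If both summands are consistent, the maps along all three paths agree. Hence their sum is consistent. ∎

**Proof of Fact 2.** Insert $z$ into an edge of $c$. Repeatedly delete the successor of $z$ until a triangle remains, and reverse this sequence. ∎

**Proof of Proposition 1.** First suppose that $\langle\mathcal C\rangle$ contains all fundamental cycles of a spanning tree of some subgraph. We show that it contains every cycle $c$ of that subgraph, by induction on the number of non-tree edges of $c$.

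If there is one such edge, $c$ is fundamental. Otherwise, removing these edges from $c$ leaves at least two disjoint tree paths, possibly single vertices. A shortest tree path joining two of them has no edge or interior vertex on $c$. It splits $c$ as a connected sum of two cycles, each with fewer non-tree edges.

Now put $\mathcal G_j=\mathcal T+e_1+\dots+e_j$, and assume that all cycles of $\mathcal G_{j-1}$ lie in $\langle\mathcal C\rangle$. Remove $e_j$ from the given cycle through it, and extend the resulting path to a spanning tree of $\mathcal G_{j-1}$. All fundamental cycles of this tree in $\mathcal G_j$ lie in $\langle\mathcal C\rangle$. The first part completes the induction on $j$. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 2

Fix a deterministic polynomial-space decider and an input. A *state* consists of a configuration string, a clock whose maximum exceeds the running time, and a flag. Define a map $F$ on states by the first applicable instruction:

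1. Fix a flagged state.
2. If the configuration is accepting, set the flag.
3. If the clock is at its maximum, return to the start state, which has the initial configuration and clock zero.
4. Increment the clock and perform one machine step, if one is defined.

The map $F$ has a circuit constructible in polynomial time. Call a state *successful* if its orbit reaches a flagged state. A state $u$ is successful exactly when $F(u)$ is. If the input is accepted, every state is successful. Otherwise, the start state is not.

The formula has state registers $u,v$, copies $u',v'$, variables for the gates of the circuit, and bits $h_u,h_v,l_1,l_2,x^*$. Its constraints are
$$h_u\vee h_v,\qquad h_u\Rightarrow u=u',\qquad h_v\Rightarrow v=v',\qquad h_u\wedge h_v\Rightarrow l_1\vee l_2,$$
$$l_1\Rightarrow\text{the gates compute }v=F(u),\qquad l_2\Rightarrow u=v,\qquad x^*\Rightarrow h_u\wedge\operatorname{flag}(u).$$
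These have a CNF encoding of size linear in the circuit size. Call a register *held* if its $h$-bit is $1$. A held register cannot change in a single flip, because it must equal its copy.

Suppose the input is accepted, and take a satisfying assignment with $x^*=0$. If both registers are held, release $v$. Whenever just one is held, we may clear $l_1,l_2$ and freely overwrite the other register, its copy, and the gates.

* If $v$ is held, copy it into $u,u'$, set $l_2$ and then $h_u$, and release $v$.
* If an unflagged $u$ is held, write the gate values and $v=v'=F(u)$, set $l_1$ and then $h_v$, and release $u$.

Eventually a flagged $u$ is held, and we can set $x^*=1$.

Suppose the input is rejected. Hold the start state in $u$, and set all other control bits to zero. Whenever a second register becomes held, we have $v=u$ or $v=F(u)$. Thus all held states remain unsuccessful, and $x^*$ remains zero. ∎

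### B.2 Proof of Proposition 3

Let $c$ admit no deletion, and suppose it is not induced. Every excluded triangle containing $z_i$ contains $a_i$ or $a_i'$. By Fact 2, $c$ therefore meets $\{a_i,z_i,a_i'\}$ for every $i$. No triangle in (1) or (2) does so, since $p\ge2$. Hence $c$ has length at least four, and none of its triples of consecutive vertices belongs to $\mathcal C$.

*All connectors lie on $c$.* Suppose $c$ contains $a_i$ or $a_i'$. This vertex and its two neighbours on $c$ are keys, so they form a triangle. That triangle is excluded, and hence contains $z_i$. Thus $c$ contains every $z_i$.

Since $z_i$ is adjacent to all other vertices, the two consecutive triples having $z_i$ at an end are triangles. They must be of type (1). Both neighbours of $z_i$ are therefore keys, so the triple centred at $z_i$ is also of type (1). These three triples are distinct and hence exhaust (1) for this $i$. The middle triple shares two vertices with each of the others, so it is $\{a_i,z_i,a_i'\}$. Thus $c$ contains the $i$-th connector.

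*Each terminal is joined to a resource of its token.* One neighbour of a terminal is some $a_i$ or $a_i'$. If the other were a key, the three vertices would form a triangle without $z_i$. This triangle would belong to $\mathcal C$, a contradiction.

*The terminals of each wire are joined inside that wire.* Consider a wire with resources $b,q$. Each terminal is joined to one of them. If both are joined to the same resource, the claim holds. If $c$ contains $bq$, the terminals are joined to different resources, and the claim again holds.

In the remaining case, one terminal $k$ is joined to $q$, the other is joined to $b$, and $bq\notin c$. The second neighbour of $q$ is not a $z_i$. It is not the other member $b'$ of the tie either. Indeed, if $qb'\in c$, the preceding paragraph shows that $q$ is also joined to a terminal of the other wire. The second neighbour of $q$ must therefore itself be a terminal $k'$ of the other wire. But $\{k,q,k'\}\in\mathcal C$, a contradiction.

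*The remaining paths stay inside gadgets.* We have shown that an edge $bq$ on $c$ lies on the path of its own wire. Every other path of $c$ between connectors therefore uses the resources of a single gadget. Its ends are not wire terminals, so they are the two terminals of that gadget. Thus $c$ is regular. ∎

### B.3 Proof of Proposition 4

**Regular cycles and assignments.** On a regular cycle, the two wires of a tie occupy at least two of $b,q,b'$. Hence at most one of $b,b'$ lies on its gadget's strand. In particular, opposite literals are never both on.

Each clause strand contains a resource. The tied rim resource is then absent from its fan's strand. That strand is not the rim, so it contains the hub. Thus every clause contains a literal that is on.

Conversely, each satisfying assignment gives a regular cycle. Route true literals through their hubs alone, false literals along their rims, and each clause through the resource of one true literal. Every tie has an unused member, and its two wires can occupy that member and $q$.

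**Steps from a regular cycle.** All keys are present, so only resources can be inserted. A connector edge admits no insertion, since $a_i,a_i'$ have no resource neighbours. An insertion next to a terminal stays in its token. A triangle of three resources lies in one gadget, so an insertion between resources also stays in the token.

A terminal cannot be deleted, since its two neighbours are nonadjacent. No other key can be deleted, by (1). Deleting a resource leaves a path in the same token unless both neighbours are terminals. By (2), that exception requires the exit triangle.

Thus every step other than an exit preserves regularity and changes one strand. An exit is possible only when $x^*$ is on.

**Necessity.** Suppose $\mathcal C$ is a basis. Take a satisfying assignment and its regular cycle. A sequence of steps reduces this cycle to a triangle, so it must use the exit.

Up to the first exit, update the assignment whenever a literal turns on, and otherwise leave it unchanged. The assignment always makes all on-literals true, so it satisfies $\varphi$. It changes by at most one flip per step and ends with $x^*=1$.

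**Sufficiency.** Every cycle that misses a terminal is induced: apply deletions as long as possible and use Proposition 3. By the same proposition, it suffices to transform each regular cycle into one that misses a terminal.

First use deletions to leave one resource on each choice strand, and only the hub inside each fan strand that contains its hub. The following moves are then available.

* A choice strand can move to any unused resource of its token, by an insertion and a deletion.
* A fan strand can move from its rim to an unused hub, by inserting the hub and deleting the rim resources. It can move back if all rim resources are unused.
* If neither member of a tie is on its gadget's strand, either member can be vacated. To vacate $b$, move the wire $\{q,b'\}$ to $b'$ and then the wire $\{b,q\}$ to $q$.

Consequently, we can turn a literal on if it and its negation are both off. We can also turn a literal off if every clause contains another on-literal. To do so, move the affected clause strands to those literals, vacate the rim, and move the fan strand onto it.

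Turn on literals until they form a full satisfying assignment. If two satisfying assignments differ in one variable, every clause has a true literal involving another variable. We can therefore simulate their flip by turning one literal off and its negation on. By hypothesis, we reach a cycle in which $x^*$ is on.

Now use the exit triangle. If the exit token has index $i$, the resulting cycle contains $a_{i-1}',s_i,t_i$ consecutively. This triangle belongs to $\mathcal C$, so we can delete $s_i$. ∎

### B.4 Proof of Theorem 4.1

Hardness follows from Propositions 2 and 4. Whether a given cycle is induced is a reachability question on states of polynomial size. It is in PSPACE by Savitch's theorem, and all cycles can be enumerated in polynomial space.

For the bound on the number of steps, use the formula of B.1 for a $(k+1)$-bit counter. Values at least $2^k$ are flagged and fixed, and other values are incremented. The resulting graph has $O(k)$ vertices, and $\mathcal C$ is a basis. A flip increases the largest held value by at most one. By the necessity argument in B.3, the cycle of an assignment holding only zero requires at least $2^k$ steps.

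For the version without repetition, take an arbitrary CNF formula and omit the exit triangle. If the formula is satisfiable, a regular cycle exists and is not induced. If it is unsatisfiable, there are no regular cycles. By B.2, every cycle then reduces to a member of $\mathcal C$ by deletions followed by at most one coning.

The deletion triangles are distinct, and so are the coning triangles. A triangle can occur in both lists only if it deleted the cone vertex and created an edge that survived all later deletions. In that case, postpone this deletion to the end, start the coning at that edge, and cancel the two steps. Thus $\mathcal C$ is a basis without repetition exactly when the formula is unsatisfiable. ∎

### B.5 Proof of Theorem 4.2

The tree in Section 4.2 is a breadth-first tree from $z$, with $g$ scanned first. Call an edge *plain* if it avoids $z,v,v'$. The fundamental cycles are the triangles formed by $z$ and a plain edge, and the squares
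$$zgva,\qquad zgvb,\qquad zgv'a',\qquad zgv'b'.$$

Suppose $H$ has a Hamiltonian path $Q$. Then
$$c=z,a,v,b,Q,b',v',a'\tag{3}$$
visits every vertex. A cycle used in a step from $c$ must share an edge with $c$ at each of its own vertices. The squares fail this condition at $g$. A triangle would have to be a consecutive triple of $c$ containing $z$, and none of these triples is in $\mathcal C$. Thus $c$ is not induced.

Suppose $H$ has no Hamiltonian path. Every cycle avoiding $z$ has a plain edge, since the edges at $v,v'$ form a tree. We can insert $z$ into that edge. So if some cycle is not induced, we may choose a shortest such cycle $c$ among those containing $z$.

Read $c$ in either direction as $z,x,y,\dots$. If $xy$ is plain, then $c\in\mathcal C$ or we can delete $x$, both contradictions. Thus, up to symmetry, $c$ begins $z,x,v,w$.

If $g\in\{x,w\}$, either $c$ is a fundamental square or such a square shortens it. Hence $\{x,w\}=\{a,b\}$. If $g$ is absent from $c$, a square replaces $x$ by $g$ and returns us to the preceding case. Therefore $c$ contains $g$.

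Applying this argument in both directions shows that $c$ has the form (3), up to symmetry, with $Q$ a path in $H$ through $g$. Choose a vertex $h$ of $H$ outside $Q$. Insert $h$ between $z$ and $a$, and delete $z$. Then replace the plain path $b,Q,b'$ by $b,z,b'$, using one insertion and successive deletions. The result is
$$z,b,v,a,h,a',v',b'.$$
It is not induced, is no longer than $c$, and avoids $g$. This contradicts what we proved about shortest counterexamples.

All steps used in this direction are connected sums. Since the Hamiltonian path problem is NP-complete [5], both versions of the theorem follow. ∎

## C Proofs for Section 5

Groups act on the right, and $g^h=h^{-1}gh$. To prove an equation $u=v$ means to prove the word $uv^{-1}$. Replacing a subword by means of an earlier equation requires only a bounded number of conjugates. Hence any sequence of such substitutions, through equations of length $O(m)$, gives an $O(m)$-proof. The number of substitutions is irrelevant.

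### C.1 Proof of Proposition 5

**Construction.** Let $\widehat A$ consist of the generators, their formal inverses, and a letter $1=1^{-1}$. Take $K+6$ vertices, called *junctions*. For junctions $i<j$ and each $a\in\widehat A$, add a path of length two with a private middle vertex. This *link* reads $a$ from $i$ to $j$ and $a^{-1}$ backwards.

The *base cycles* are all three-link cycles reading $aa^{-1}1$ with $a\in\widehat A$, and one cycle reading $r111$ for each relator $r$. For every base cycle, add a new vertex adjacent to all its vertices. Let $\mathcal C$ consist of the triangles formed by this new vertex and the edges of its base cycle. By Fact 2, all base cycles belong to $\langle\mathcal C\rangle$.

**The Yes case.** A connected sum with a base cycle can replace a link reading $a$ by links reading $a1$ or $1a$ through an unused junction. It can likewise replace a link reading $1$ by links reading $aa^{-1}$. These operations and their inverses preserve membership in $\langle\mathcal C\rangle$.

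The operations $ab\to a1b\to ab$ replace the junction between two links by any unused junction. One spare junction therefore suffices to relabel a cycle arbitrarily. For cycles with between $3$ and $K+5$ links, membership in $\langle\mathcal C\rangle$ consequently depends only on the word read, ignoring letters $1$.

Call a word $u$ of length at most $K$ *good* if the cycles reading $u111$ belong to $\langle\mathcal C\rangle$. Relators and the empty word are good. Within this length bound, goodness is invariant under inversion, cyclic permutation, and insertion or removal of $aa^{-1}$. It is therefore preserved by conjugation and free equality.

Suppose $u,v$ are good and $|u|+|v|\le K$. Choose cycles reading $u111$ and $v111$ that meet exactly in their final links, traversed in opposite directions. Their connected sum reads $u11v11$, so $uv$ is good. By induction, every $K$-provable word is good.

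If every generator is $K$-provable, all cycles reading $a11$ lie in $\langle\mathcal C\rangle$. Choose a spanning tree consisting of the links labelled $1$ at the first junction, one edge of every other link, and one edge at each cone vertex. Add the remaining edges in this order:

1. Complete the links that avoid the first junction.
2. Complete the remaining links.
3. Add the edges at each cone vertex consecutively around its base cycle.

Each edge in the first two groups closes a cycle reading $a11$. Each edge in the third closes a triangle of $\mathcal C$. By Proposition 1, $\mathcal C$ generates.

**The No case.** Let a nontrivial finite quotient act on itself. Assign permutations to the two edges of each link so that their composition is the action of its label. All base cycles are then consistent.

At each cone vertex, put the identity on one edge and determine the others successively from the triangles. The last triangle is consistent because the base cycle is. Some generator $a$ acts nontrivially, so a cycle reading $a11$ is inconsistent. ∎

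### C.2 Proof of Proposition 6

**The computation table.** Fix a deterministic one-tape machine for the language. Modify it to keep a copy of its input and, instead of rejecting, restore its initial configuration. For an input of length $n$, choose $N=2^m>4n$, with $m$ polynomial in $n$, so that acceptance or this return occurs within $N/4$ steps. We may then use a cyclic tape of length $N$.

Let $E(i,j)$ record the symbol at position $i\in\mathbb Z_N$ and time $j$, together with the state if the head is there. Embed this fixed alphabet in a finite nonabelian simple group $S$. There is a fixed function $\phi:S^3\to S$ with
$$E(i,j+1)=\phi\bigl(E(i-1,j),E(i,j),E(i+1,j)\bigr).$$
Choose $\psi:S\to S$ to differ from $1$ exactly on symbols carrying the accepting state.

The Maurer–Rhodes theorem [13] states that every function $S^k\to S$ is represented by a group word with constants from $S$. Fix such words $\Phi,\Psi$ for $\phi,\psi$, writing each constant $a$ as a letter $c_a$. Their lengths do not depend on the input.

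The initial row has at most $n+1$ nonblank entries. Split $\mathbb Z_N$ into residue classes modulo successive powers of two, stopping whenever a class is a singleton or entirely blank. This gives at most $(n+1)m+1$ classes
$$B=i_B+2^{k_B}\mathbb Z_N,\qquad 0\le i_B<2^{k_B},$$
on each of which the initial row has a constant value $a_B$.

**The presentation.** The generators are
$$e,\qquad c_s,d_s\ \ (s\in S),\qquad x_k,y_k\ \ (0\le k\le m),\qquad u_B.$$
For $0\le i,j<N$, let $p(i,j)$ be the product of the $x_k$ selected by the binary digits of $i$, followed by the $y_k$ selected by those of $j$, each in increasing order. Put
$$D_s(i,j)=d_s^{\,p(i,j)}.$$
This word has length $O(m)$. The statement that a word $g$ *has value $a$ at $(i,j)$* abbreviates the equations
$$D_s(i,j)^g=D_{s^a}(i,j)\qquad(s\in S).\tag{4}$$
The relations are as follows.

* **(R1)** $d_sd_t=d_{st}$ for all $s,t\in S$.
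* **(R2)** All the $x_k,y_k$ commute, $x_{k+1}=x_k^2$ and $y_{k+1}=y_k^2$ for $k<m$, and $x_m=1$.
* **(R3)** Each $c_a$ commutes with all $x_k,y_k$ and has value $a$ at $(0,0)$.
* **(R4)** For each $B$, the word $e$ has value $a_B$ at $(i_B,0)$. The generator $u_B$ commutes with $e$ and with each $x_k$ for $k\ge k_B$. Also, $D_s(i_B,0)^{u_B}=D_s(i_B,0)^{x_{k_B}}$ for every $s$.
* **(R5)** $y_0ey_0^{-1}=\Phi(x_0^{-1}ex_0,\ e,\ x_0ex_0^{-1})$.
* **(R6)** $\Psi(e)=1$.

Let $w=d_{s_0}$ for an involution $s_0\in S$. The presentation can be constructed in polynomial time.

**Rejected inputs.** The table is periodic in time, say with period $T$. Put $\Omega=\mathbb Z_N\times\mathbb Z_T$. Interpret the generators in the finite group $S^\Omega\rtimes\operatorname{Sym}(\Omega)$, where $f^\pi(\omega\pi)=f(\omega)$:

* $e$ is the table $E$, and $c_s$ is the constant function $s$.
* $d_s$ equals $s$ at the origin and $1$ elsewhere.
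* $x_k$ and $y_k$ translate by $(2^k,0)$ and $(0,2^k)$.
* $u_B$ translates $B\times\{0\}$ by $(2^{k_B},0)$ and fixes all other points.

Relations (R1)–(R3) are immediate. Relation (R4) holds because $E$ is constant on $B\times\{0\}$, and this set is preserved by $x_k$ for $k\ge k_B$. Relation (R5) is the recurrence for $E$. Relation (R6) holds because the accepting state never occurs. The image of $w$ has order two.

**Accepted inputs.** We derive $w=1$ using equations of length $O(m)$.

Sorting factors and carrying with (R2) proves
$$p(i,j)x_k=p(i+2^k\bmod N,\ j),\qquad p(i,j)y_0=p(i,j+1),\tag{5}$$
the latter for $j+1<N$. Conjugating (R3) by $p(i,j)$ proves that $c_a$ has value $a$ at every address. By (4), if $g,g'$ have values $a,a'$ at an address, then $gg'$ and $g^{-1}$ have values $aa'$ and $a^{-1}$ there.

We prove, row by row, that $e$ has value $E(i,j)$ at $(i,j)$. For $i\in B$, the word $p(i,0)$ is $p(i_B,0)$ followed by generators that commute with $u_B$. Thus (R4) and (5) give
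$$D_s(i,0)^{u_B}=D_s(i+2^{k_B}\bmod N,\ 0).$$
Conjugation by $u_B$ therefore transfers the value $a_B$ from each point of $B$ to the next. Starting at $i_B$, we obtain the whole class. After each transfer, the equations are again in the short form (4). This proves the claim for row zero.

Suppose it is proved for row $j$, where $j+1<N$. By (5), the three arguments of $\Phi$ in (R5) have values $E(i-1,j)$, $E(i,j)$ and $E(i+1,j)$ at $(i,j)$. Hence $y_0ey_0^{-1}$ has value $E(i,j+1)$ there. Conjugating by $y_0$ proves the claim at $(i,j+1)$. This deduction uses the earlier equations without repeating their derivations, so all lengths remain $O(m)$.

At an accepting entry, $\Psi(e)$ has some value $b\ne1$. Relation (R6) gives $D_s(i,j)=D_{s^b}(i,j)$, and hence $d_s=d_{s^b}$, for all $s$. Since $S$ has trivial centre, (R1) then gives $d_t=1$ for some $t\ne1$. Since $S$ is simple, a further derivation of constant size gives $w=1$. Thus $K=O(m)$ suffices, with a constant depending only on the machine. ∎

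### C.3 Proof of Proposition 7

Let $A_6$ act on $\{0,1\}\times\{1,2,3\}$. Let $\sigma$ exchange the second coordinates $1,2$, and let $\tau$ exchange $2,3$. Let $\rho$ flip the first coordinate when the second is $1$ or $2$. Each is a product of two transpositions.

To form $P^+$, add the elements of $A_6$ as generators, with their multiplication table as relations. For each generator $g$ of $P$, also add generators $g',g''$. Impose
$$w=\rho,\qquad g=g'g'',\qquad h=(\sigma\tau h\tau)^2\quad(h\in\{g',g''\}).\tag{6}$$

If $w=1$, simplicity of $A_6$ makes all its elements trivial. The last relations in (6) become $h=h^2$, so every $g'$, $g''$ and $g$ is trivial. These deductions use equations of bounded length, which proves the first assertion. In an abelian quotient, $A_6$ is also trivial and the same deductions apply. Thus the group is perfect.

For the second assertion, let the given finite quotient act on itself. Then $w$ acts as an involution without fixed points. We may write the underlying set as $\Omega=\Omega_0\times\{0,1\}$, with $w$ flipping the last coordinate.

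Every permutation of a finite set is a product of two permutations of order at most two, since a rotation of a cycle is a product of two reflections. Choose such a factorization $g=g'g''$ for each generator.

Now act on $\Omega\times\{1,2,3\}$, with $A_6$ acting on the last two coordinates. Let each permutation $h$ among $g,g',g''$ act as $(h,h,1)$ on the three copies of $\Omega$. The relations of $P$ hold, as do $w=\rho$ and $g=g'g''$. When $h^2=1$, the right side of the last relation in (6) acts as
$$\bigl(\sigma\,(h,1,h)\bigr)^2=(1,h,h)(h,1,h)=(h,h,1).$$
We have constructed a nontrivial action of $P^+$ on a finite set. ∎

### C.4 Proofs of Theorem 5.1 and Remark 3

Apply Propositions 6, 7 and 5 in that order. This reduces every language in EXPTIME to the two cases of the theorem. The cases are disjoint by Fact 1.

There are at most $2^{|\mathcal E|}$ cycles, so repeated scanning of pairs computes $\langle\mathcal C\rangle$ in exponential time. Hence deciding whether $\mathcal C$ generates is EXPTIME-complete.

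By the time hierarchy theorem, some language in EXPTIME cannot be decided in time $2^{O(n)}$. Its reduction produces $O(n^c)$ vertices for a constant $c$. The last assertion of the theorem follows with $\epsilon=1/c$.

For Remark 3, take translations consistent on $\mathcal C$. The base cycles reading $111$ let us choose origins at the junctions so that all links labelled $1$ translate by zero. The base cycles reading $aa^{-1}1$ then force all links reading $a$ to carry the same translation. The relator cycles make these translations a homomorphism from the group of $P^+$ to $\mathbb R$. It is zero because that group is perfect.

Thus every cycle reading $a11$ is consistent. By the last step of the Yes case in C.1, these cycles together with $\mathcal C$ generate. Fact 1 shows that all cycles are consistent. ∎
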